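# The steady laminar plume of the three-dimensional Boussinesq system with a measure heat source at unit Prandtl number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stationary Boussinesq system in $\mathbb R^3$ with uniform gravity and with equal viscosity and thermal conductivity. The heat source is a nonzero, nonnegative, finite Borel measure with compact support on a vertical line, for instance a Dirac measure. For any value of its mass, we construct an axisymmetric solution that is at rest at infinity in the mean-square sense. We then prove that, in boundary-layer variables, this solution converges in $L^1_{\rm loc}$ to the similarity plume of Zel'dovich and Yih. The proofs combine a Morawetz-type inequality, the rigidity of certain limiting Euler flows, and a sharp entropy inequality.

**Mathematics Subject Classification.** 35Q35, 76D05, 76D10, 76R10.

*Keywords and phrases:* Boussinesq system, Borel measures, point heat source, laminar plume, self-similar asymptotics.

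## 1. Introduction

Heat sources given by Borel measures model actuators that occupy no volume. Peralta [16] established existence of states and optimality conditions for such controls of the stationary Boussinesq system in a bounded planar domain, building on Casas and Kunisch [7], and computed with sums of Dirac measures. Singular forcing is also treated in [2]. These results rely on the boundedness of the domain. They do not say which flow a concentrated heat source produces, or how far its effect reaches. We take up this question in three dimensions, with the walls removed.

Write $x=(x',z)$, $r=|x'|$ and $e=(0,0,1)$. The system is

$$
\begin{cases}
-\nu\Delta u+(u\cdot\nabla)u+\nabla P=g\theta e&\text{in }\mathbb R^3,\\
\operatorname{div}u=0&\text{in }\mathbb R^3,\\
-\kappa\Delta\theta+u\cdot\nabla\theta=\vartheta&\text{in }\mathbb R^3,
\end{cases}\tag{1.1}
$$

for the velocity $u$, the pressure $P$ and the temperature $\theta$, where $\nu,\kappa,g>0$ are constants. Our standing assumption is the following.

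**(H)** The Prandtl number $\nu/\kappa$ equals one. The source $\vartheta$ is a nonnegative Borel measure of mass $Q\in(0,\infty)$, with compact support in the axis $\{r=0\}$.

For $\vartheta=Q\delta_0$, (1.1) is the classical laminar plume problem. In 1937, Zel'dovich [19] predicted from the boundary-layer equations that the plume has width of order $\sqrt z$, temperature of order $1/z$, and a vertical velocity that does not decay. For $\nu=\kappa$, Yih [18] solved those equations explicitly. With $W=(gQ/2\pi\nu)^{1/2}$, his vertical velocity and temperature are

$$
v_\star=W\Big(1+\frac{Wr^2}{12\nu z}\Big)^{-2},\qquad
\theta_\star=\frac{Q}{3\pi\nu z}\Big(1+\frac{Wr^2}{12\nu z}\Big)^{-3}\qquad(z>0).\tag{1.2}
$$

We extend both by zero to $z\le0$.

The full system has been studied by matched asymptotics [3] and numerically [15]. To our knowledge, the existence of such a solution of (1.1) has not been proved for any Prandtl number. Stationary results in the whole space, such as [14], take a gravitational field that decays at infinity, as does the construction of large self-similar evolutions in [5]. With uniform gravity, the energy of time-dependent solutions can grow without bound [6].

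Under (H), we construct a solution of (1.1) that satisfies, for large $R$,

$$
\int_{|x|<R}|u|^2\,dx\le cR^2,\qquad \int_{|x|<R}\theta\,dx\le cR,\qquad \sup_{|x|\ge R}\theta\le \frac{c\log R}{R}\tag{1.3}
$$

(Thm. 2.7). For this solution we prove that, as $\lambda\to\infty$,

$$
u(\sqrt\lambda\,x',\lambda z)\to v_\star e,\qquad \lambda\,\theta(\sqrt\lambda\,x',\lambda z)\to\theta_\star\qquad\text{in }L^1_{\rm loc}(\mathbb R^3)\tag{1.4}
$$

(Thm. 4.4). The limit depends on the source only through its mass. In particular, an arbitrarily weak source sustains the mean axial velocity $W$ up to infinite height. We do not treat other Prandtl numbers, uniqueness, or stability.

Three difficulties arise. First, the point source has no small-data regime, because the scaling $(u,\theta)\mapsto(\lambda u(\lambda x),\lambda^3\theta(\lambda x))$ turns $Q\delta_0$ into $\lambda^2Q\delta_0$. The energy is also infinite. We reduce (1.1) to a scalar problem with nonnegative vorticity, using the combination of vorticity and temperature that Hmidi and Rousset [13] exploited for the evolution problem. The estimates then come from a Morawetz-type multiplier (Lem. 2.3). Related monotone moments of one-signed axisymmetric vorticity appear in [8].

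Second, these estimates do not control the radial velocity well enough to pass to the boundary-layer equations. We instead magnify the flow around typical heights, in the spirit of [1], and show that the resulting Euler flows are parallel (Thm. 3.3). This uses the Prandtl–Batchelor mechanism on closed streamlines and the sign condition of Arnold's stability theorem. We derive that sign from the topology of the isotherms.

Finally, the profile must be identified without a limit equation. We do this by showing that the Morawetz inequality and an entropy inequality can hold together only in the case of equality. The sharp Gagliardo–Nirenberg inequality of Del Pino and Dolbeault [9] supplies the required constant.

Section 2 contains the construction. The local structure at large heights is analyzed in Section 3, and (1.4) is proved in Section 4.

## 2. Analysis of the state equations

The substitution $u=W\tilde u(Wx/\nu)$, $P=W^2\tilde P(Wx/\nu)$, $\theta=W^3(g\nu)^{-1}\tilde\theta(Wx/\nu)$ reduces the problem to
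$$\nu=\kappa=g=W=1,\qquad Q=2\pi .$$
We use this normalization in all proofs and put $\sigma=\vartheta/2$, which has mass $\pi$.

Let $B_R(s)$ be the ball of radius $R$ centered at $se$, and let $B_R=B_R(0)$. Fix $L_0\ge2$ with $\operatorname{supp}\sigma\subset B_{L_0-1}$. Fix also $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[-\frac12,\frac12]$. Positive constants $c$ may change from line to line.

### 2.1. Preliminaries

An axisymmetric function can be viewed on $\mathbb R^3$, on the half-plane $\Pi=\{(r,z):r>0\}$, or on $\mathbb R^5=\mathbb R^4\times\mathbb R$. We have $\int_{\mathbb R^5}\varphi=\pi\int_{\mathbb R^3}r^2\varphi$. Spatial integrals are three-dimensional unless stated otherwise.

We call $\eta\in L^2_{\rm loc}(\mathbb R^3)$ a *density* if it is nonnegative and axisymmetric and $\int r^2(1+|x|)^{-3}\eta<\infty$. For a density, set

$$
\phi(x)=\frac1{8\pi^2}\int_{\mathbb R^5}\frac{\eta(y)}{|x-y|^3}\,dy,\qquad \psi=r^2\phi,\qquad u=\mathcal K\eta:=\operatorname{curl}(\phi\,e\times x).\tag{2.1}
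$$

Since $-\Delta\phi=\eta$ in $\mathbb R^5$, the field $u$ is divergence-free and swirl-free, and

$$
\operatorname{curl}u=\eta\,e\times x,\qquad ru_r=-\psi_z,\qquad ru_3=\psi_r,\qquad-\mathcal L\psi=r^2\eta.\tag{2.2}
$$

Here $u_r$ is the radial component and $\mathcal L=\partial_r^2-r^{-1}\partial_r+\partial_z^2$. If $\eta$ has compact support, then $u$ is the usual Biot–Savart field, and
$$\int|u|^2=\int\eta\psi=\frac1\pi\int_{\mathbb R^5}|\nabla\phi|^2 .$$
On the axis we have $u(se)=w(s)e$, where

$$
w(s)=2\phi(se)=\frac1{4\pi}\int\frac{r^2\eta}{|x-se|^3}\,dx.\tag{2.3}
$$

**Lemma 2.1.** *Every density satisfies the following, with absolute constants.*

1. $\int_{\{r<R,\ s_1<z<s_2\}}\eta\le c\int_{s_1-R}^{s_2}w$.
2. $w(s)^2\le c\int\eta\psi\,|x-se|^{-3}$.
3. *If $\eta=0$ in $B_{2R}(s)$, then $|u|\le c\,w(s')$ in $B_R(s)$ whenever $|s'-s|\le R$.*
4. $\int_{B_R(s)}|u|\le cR^2\int_{s-4R}^{s+4R}w$.

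*Proof.* Part (1) follows from (2.3) and $\int_{z-r}^zr^2|x-se|^{-3}ds=2^{-1/2}$.

For (2), write $\phi(se)^2$ as a double integral over $(y,y')$. Up to a factor of two, we may restrict it to $|y'-se|\ge|y-se|$. There $|y'-se|^{-3}\le8|y-y'|^{-3}$, and integration in $y'$ gives the claim.

Under the hypothesis of (3), formula (2.1) gives $\phi+R|\nabla\phi|\le c\,\phi(s'e)$ in $B_R(s)$.

For (4), apply (3) to the part of $\eta$ outside $B_{2R}(s)$. By the Biot–Savart law, the other part contributes at most $cR^2\int_{B_{2R}(s)}\eta$, and (1) applies. □

The next lemma is the only place where $\nu=\kappa$ is needed.

**Lemma 2.2.** *Suppose that a density $\eta\in W^{1,1}_{\rm loc}(\mathbb R^3)$ satisfies*

$$
-\Delta\eta+\operatorname{div}(\eta u)=\sigma,\qquad u=\mathcal K\eta.\tag{2.4}
$$

*Then $(u,P,\theta)$, with $\theta=2\eta$, solves (1.1) in the sense of distributions for some $P$.*

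*Proof.* Let $J=\eta u-\nabla\eta$. From (2.2),
$$-\Delta u+(u\cdot\nabla)u=2\eta e+\tfrac12\nabla|u|^2-J\times(e\times x).$$
The axisymmetric field $J$ commutes with the rotation field $e\times x$. Hence
$$\operatorname{curl}\big(J\times(e\times x)\big)=-(\operatorname{div}J)\,e\times x=-\sigma\,e\times x=0,$$
because $\sigma$ is carried by the axis. Thus $J\times(e\times x)=\nabla H$ for some $H$, and we take $P=H-\frac12|u|^2$. □

We now introduce the multiplier. For a nonnegative Lipschitz function $a$ on $\mathbb R$ with compact support, define

$$
\zeta_a=\int a(s)\Big(1-\frac{z-s}{|x-se|}\Big)ds,\qquad
\rho_a=\int\frac{a(s)\,ds}{|x-se|^3},\qquad
X_a=\int a(s)\frac{x-se}{|x-se|^3}\,ds.
$$

These formulas make sense in both $\mathbb R^3$ and $\mathbb R^5$, with $e$ the last coordinate vector. Put
$$Y_a=X_a\cdot e=-\int \frac{a'(s)}{|x-se|}\,ds .$$
Then $0\le\zeta_a\le2\int a$, and $\Delta\zeta_a=2Y_a$ in $\mathbb R^3$. Finally, let

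$$
\begin{aligned}
k_a(x,y)&=\rho_a(x)+\rho_a(y)-\frac32\,\frac{(X_a(x)-X_a(y))\cdot(x-y)}{|x-y|^2},\\
\mathcal B_a(\eta)&=\frac1{8\pi^3}\iint_{\mathbb R^5\times\mathbb R^5}\frac{k_a(x,y)}{|x-y|^3}\,\eta(x)\eta(y)\,dx\,dy.
\end{aligned}\tag{2.5}
$$

**Lemma 2.3.** *We have $k_a(x,y)\ge\frac14(\rho_a(x)+\rho_a(y))$. Consequently, every density satisfies*

$$
\mathcal B_a(\eta)\ge\frac12\int\eta\psi\rho_a\ge c\int a\,w^2\,ds.\tag{2.6}
$$

*If $\eta$ is bounded and decays exponentially, then $\mathcal B_a(\eta)=-\int\eta\,u\cdot\nabla\zeta_a$.*

*Proof.* All expressions are linear in $a$, so it suffices to consider a single center $s=0$. Then $\rho=|x|^{-3}$ and $X=\rho x$. We have
$$(X(x)-X(y))\cdot(x-y)=\frac{\rho(x)+\rho(y)}2|x-y|^2+\frac{\rho(x)-\rho(y)}2\big(|x|^2-|y|^2\big).$$
The last term is nonpositive, which proves the kernel bound. Then (2.6) follows from (2.1) and Lemma 2.1(2).

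For $\zeta=1-z/|x|$, the relations (2.2) give
$$-u\cdot\nabla\zeta=X\cdot\nabla\psi=r^2(2\rho\phi+X\cdot\nabla\phi).$$
Multiply by $\eta$, write the integral over $\mathbb R^5$, insert (2.1), and symmetrize in $x$ and $y$. This yields (2.5). □

### 2.2. A priori estimates for a damped system

For $0<\varepsilon<1$, let $\sigma_\varepsilon\ge0$ be a radial mollification of $\sigma$ at scale $\varepsilon$. Consider

$$
\varepsilon\eta-\Delta\eta+u\cdot\nabla\eta=\sigma_\varepsilon,\qquad u=\mathcal K\eta.\tag{2.7}
$$

**Lemma 2.4.** *Problem (2.7) is solved by a smooth density that decays exponentially.*

*Proof.* Let $\mathcal V$ be the Banach space of continuous, axisymmetric, divergence-free fields vanishing at infinity. For $v\in\mathcal V$, the Lax–Milgram lemma gives a unique solution $\eta_v\in H^1(\mathbb R^3)$ of the first equation with $u=v$. It is axisymmetric, and $0\le\eta_v\le\|\sigma_\varepsilon\|_\infty/\varepsilon$. Comparison with a multiple of $\exp(-\delta\sqrt{1+|x|^2})$ gives exponential decay, uniformly for bounded $v$. Therefore $v\mapsto\mathcal K\eta_v$ is continuous and compact on $\mathcal V$.

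Suppose that $v=t\mathcal K\eta_v$ with $t\in[0,1]$. Then $\int\eta_v\,v\cdot\nabla r^2$ is a multiple of $\int_{\mathbb R^5}\eta_v\phi_z$, which vanishes by antisymmetry. Testing with $1$ and $r^2$ gives
$$\varepsilon\int\eta_v=\pi,\qquad\varepsilon\int r^2\eta_v=\int r^2\sigma_\varepsilon+4\int\eta_v.$$
The inequality of Feng and Šverák [11],
$$\|\mathcal K\eta\|_{L^\infty}\le c\,\|r^2\eta\|_{L^1}^{1/4}\|\eta\|_{L^1}^{1/4}\|\eta\|_{L^\infty}^{1/2},$$
now bounds $v$ independently of $t$. The Leray–Schauder theorem gives a fixed point, which is smooth by elliptic regularity. □

For the rest of this subsection $\eta$ is this solution, and constants do not depend on $\varepsilon$. Testing with $\min(\eta,k)$ and using Sobolev's inequality, we get

$$
\int|\nabla\min(\eta,k)|^2\le\pi k,\qquad|\{\eta>k\}|\le ck^{-3},\qquad\int_E\eta\le c|E|^{2/3}\tag{2.8}
$$

for all $k>0$ and measurable $E$. Testing with $\zeta_a\ge0$ and discarding the damping term, we get

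$$
\mathcal B_a(\eta)\le\int\zeta_a\sigma_\varepsilon+2\int\eta Y_a.\tag{2.9}
$$

**Lemma 2.5.** *For all $s\in\mathbb R$ and $R\ge1$,*

$$
\int_{s-1}^{s+1}w^2\le c,\qquad\int_{B_R(s)}\eta\le cR.\tag{2.10}
$$

*Proof.* Take $a=(2-|\cdot-s|)_+$ and put $m=\int aw$. For $R\ge4$, formula (2.3) gives $\int_{B_R(s)}r^2\eta\le cR^3m$. Split the ball at $r=R^{7/10}$ and use (2.8) on the inner part. This gives
$$\int_{B_R(s)}\eta\le c(1+m)R^{8/5}.$$
We have $|Y_a|\le c\log(2+1/r)$ in $B_4(s)$, where $\eta$ is bounded in $L^2$ by (2.8). Outside this ball, $|Y_a|\le c|x-se|^{-2}$. Summing over dyadic shells, we obtain $\int\eta|Y_a|\le c(1+m)$.

By (2.6) and (2.9),
$$m^2\le c\int aw^2\le c(1+m).$$
This proves the first bound. The second follows from Lemma 2.1(1). □

We next center the multiplier far below the source. Fix $a_1\in C_c^\infty(-4,-1)$ with $0\le a_1\le1$ and $a_1=1$ on $[-3,-2]$. Put $a_L=a_1(\cdot/L)$ and $N=\{r<\frac12,\ -5<z<-\frac12\}$. Then

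$$
Y_{a_L}(x)=L^{-1}Y_{a_1}(x/L),\qquad
|Y_{a_1}|\le\begin{cases}c\log(1/r)&\text{in }N,\\ c(1+|x|)^{-2}&\text{outside }N.\end{cases}\tag{2.11}
$$

**Lemma 2.6.** *For $L\ge2L_0$ and $\delta>0$,*

$$
\mathcal B_{a_L}(\eta)\le\frac cL+2\int\eta Y_{a_L},\qquad\int_{LN}\eta|Y_{a_L}|\le cL^{-1/3}\log L,\tag{2.12}
$$

$$
\int_{-L}^0w+\int_{B_L\cap\{z<0\}}\eta\le cL^{2/3},\tag{2.13}
$$

$$
\int_{|x|>2L}\frac{r^2\eta}{|x|^3}\le cL^{-1/2},\qquad\int_{B_L}|u|^2\le cL^2,\tag{2.14}
$$

$$
\int_{B_L\cap\{r>\delta\}}\eta\le cL^{3/2}\delta^{-1}.\tag{2.15}
$$

*Proof.* Since $\zeta_{a_L}\le c/L$ in $B_{L_0}$, the first inequality follows from (2.9). By (2.10) and (2.11), the integral of $\eta|Y_{a_L}|$ outside $LN$ is bounded. Applying (2.8) to dyadic cylinders in $\{r<1\}$, we also find
$$\int_{LN}\eta|Y_{a_L}|\le\frac cL\Big(L^{2/3}+\log L\int_{LN}\eta\Big).$$
By (2.10), the right side is at most $c\log L$. Hence (2.6) gives $\int_{-3L}^{-2L}w^2\le c\log L$. The Cauchy–Schwarz inequality, summation over geometrically decreasing $L$, and Lemma 2.1(1) prove (2.13). Inserting (2.13) in the last display proves the second part of (2.12).

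Thus $\mathcal B_{a_L}(\eta)\le c$. As $\rho_{a_L}\ge cL(L+|x|)^{-3}$, it follows that
$$\int\frac{\eta\psi}{(L+|x|)^3}\le\frac cL.$$

Split $\eta=\eta_1+\eta_2$, where $\eta_1=\eta 1_{B_{2L}}$. The potentials of both parts are bounded by that of $\eta$. Lemma 2.1(2), applied to $\eta_2$, gives the first part of (2.14). Lemma 2.1(3) then gives $|\mathcal K\eta_2|\le cL^{-1/2}$ in $B_L$. Moreover,
$$\int|\mathcal K\eta_1|^2\le\int_{B_{2L}}\eta\psi\le cL^2 .$$
This proves (2.14).

For (2.15), we may assume $\delta<L$. The function $\varphi=\max(r,\delta)^{-2}\chi(|x|/2L)$ satisfies $\int_{\mathbb R^5}|\nabla\varphi|^2\le cL\delta^{-2}$. If $\phi_1$ is the potential of $\eta_1$, then
$$\pi\int_{B_L\cap\{r>\delta\}}\eta\le\int_{\mathbb R^5}\eta_1\varphi=\int_{\mathbb R^5}\nabla\phi_1\cdot\nabla\varphi\le cL\cdot L^{1/2}\delta^{-1}.\qquad\square$$

### 2.3. Existence of the plume

We use the Harnack inequality for nonnegative solutions, and the weak Harnack inequality for nonnegative supersolutions, of $-\Delta+u\cdot\nabla$. On balls of fixed radius in $\mathbb R^3$, their constants depend only on the local $L^4$-norm of $u$ [17].

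**Theorem 2.7.** *Under (H), system (1.1) has an axisymmetric, swirl-free distributional solution with $u\in W^{1,p}_{\rm loc}$ for all $p<3$ and $\theta\in W^{1,q}_{\rm loc}$ for all $q<3/2$. It is smooth outside $\operatorname{supp}\vartheta$, its temperature is positive, and it satisfies (1.3) for large $R$.*

*In normalized variables, $\eta=\theta/2$ solves (2.4) and satisfies (2.8), (2.10) and (2.12)–(2.15).*

*Proof.* Let $(\eta_\varepsilon,u_\varepsilon)$ solve (2.7). The truncation estimate (2.8) bounds $\nabla\eta_\varepsilon$ in weak $L^{3/2}$ [4]. To bound $u_\varepsilon$ in $B_R(s)$, split $\eta_\varepsilon$ at $\partial B_{2R}(s)$. The inner part is handled by the Calderón–Zygmund estimate and (2.8). The velocity of the outer part is harmonic, and bounded by Lemma 2.1(3) and (2.10). Thus $u_\varepsilon$ is bounded in $W^{1,p}(B_R(s))$ for each $R$ and $p<3$, uniformly in $s$ and $\varepsilon$.

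Along a subsequence, $\eta_\varepsilon\to\eta$ in $L^2_{\rm loc}$ and almost everywhere, and $u_\varepsilon\to u$ in $L^4_{\rm loc}$. The first estimate in (2.14) controls the tail in (2.1), so $u=\mathcal K\eta$. Hence (2.4) holds, and Lemma 2.2 applies.

The estimates pass to the limit by lower semicontinuity and Fatou's lemma. In (2.12), the integral $\int\eta_\varepsilon Y_{a_L}$ converges because of (2.10) and (2.11). Elliptic regularity gives smoothness and locally uniform convergence outside $\operatorname{supp}\sigma$.

The function $\min(\eta,1)\in H^1_{\rm loc}$ is a nonzero supersolution, as one sees by passing to the limit from (2.7). By the weak Harnack inequality, $\eta$ has a positive lower bound on each ball.

It remains to estimate $t=\sup_{|x|\ge R}\eta$ for large $R$. The maximum principle for $\eta_\varepsilon$ shows that $\max_{\partial B_{R'}}\eta\ge t$ for $R/2<R'<R$. By the Harnack inequality near the axis, each of these spheres contains a point with $r\ge1$ and $\eta\ge k:=c_0t$, where $c_0>0$ is fixed.

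Let $\varphi=\min(\eta,k)$. Integrating along a meridian from this point and using the Cauchy–Schwarz inequality, we get
$$k^2\le c\log R\int_{\partial B_{R'}}\big(|\nabla\varphi|^2+|x|^{-2}\varphi^2\big).$$
Integrate in $R'$, and use Hardy's inequality and (2.8). The result is $k^2R\le ck\log R$, which completes (1.3). □

## 3. Analysis of the flow at large heights

From now on, $(\eta,u)$ is the solution of Theorem 2.7, and $f=\eta^{1/3}$.

### 3.1. Heat flux, entropy and isotherms

**Lemma 3.1.** *For every $b>0$, as $\lambda\to\infty$,*

$$
\int_{\mathbb R^2}(\eta u_3-\eta_z)\,\chi(r/\lambda)\,dx'\to\pi\quad\text{uniformly for }L_0\le z\le b\lambda.\tag{3.1}
$$

*For $t>0$ and $0\le\varphi\in C_c^\infty(\mathbb R^3\setminus\overline{B_{L_0}})$,*

$$
2\int|\nabla f|^2\varphi+\int\min(\eta,t)^{2/3}(u\cdot\nabla\varphi+\Delta\varphi)\le ct^{-1/3}\|\varphi\|_\infty.\tag{3.2}
$$

*For large $L$,*

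$$
\int_{L<|x|<2L}|\nabla f|^2\le cL^{1/3}.\tag{3.3}
$$

*Proof.* Multiply (2.4) by $\chi(r/\lambda)\chi(\min(z,0)/\lambda)$ and integrate below the given height. The error in (3.1) is at most
$$c\lambda^{-1}\int_E\eta|u|+c\lambda^{-2}\int_E\eta,$$
where $|x|$ is comparable to $\lambda$ on $E$, and $E\subset\{r\ge\lambda/2\}\cup\{z<0\}$. By (2.13), (2.15) and (1.3), we have $\int_E\eta\le c\lambda^{2/3}$ and $\int_E\eta^2\le c\lambda^{-1/3}\log\lambda$. Together with (2.14), this proves (3.1).

Away from the source, concavity shows that $\beta=\min(\eta,t)^{2/3}$ satisfies
$$-\Delta\beta+u\cdot\nabla\beta\ge2|\nabla f|^21_{\{\eta<t\}}.$$
Summing (2.8) over dyadic levels gives $\int_{\{\eta\ge t\}}|\nabla f|^2\le ct^{-1/3}$. Hence (3.2) holds.

For (3.3), take an annular cutoff and $t=1/L$ in (3.2). Then use $\beta^2\le t^{1/3}\eta$, (2.10) and (2.14). □

In $\Pi$, the function $H$ from Lemma 2.2 satisfies
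$$H_r=-r(\eta u_3-\eta_z),\qquad H_z=r(\eta u_r-\eta_r).$$
It is constant on each of the two half-axes outside $B_{L_0}$. Normalize it to vanish on the lower one. The flux of $\eta u-\nabla\eta$ through $\partial B_{L_0}$ is $\pi$, so $H=\frac12$ on the upper one.

Define $G=H+\eta\psi$. For $z>L_0$,

$$
G(r,z)=\frac12-\int_0^r(\eta u_3-\eta_z)\,r'\,dr'+\eta\psi.\tag{3.4}
$$

**Lemma 3.2.** *Let $t_0=\operatorname{ess\,inf}_{B_{L_0}}\eta>0$. On $\Pi\cap\{\eta<t_0\}$, the map $(\eta,G)$ is injective and $0\le G\le\frac12$.*

*Proof.* Let $0<t<t_0$. Since $\eta\to0$ at infinity, the maximum and minimum principles show that $\{\eta>t\}$ and $\{\eta<t\}$ are connected. Indeed, every component of the first contains $B_{L_0}$, and every component of the second contains a neighborhood of infinity. Removing the axis does not disconnect an open connected subset of $\mathbb R^3$, so their traces on $\Pi$ are connected as well.

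Suppose $\eta$ had a critical point in $\Pi$ at level $t$. By the Hartman–Wintner theorem [12], the leading term of $\eta-t$ there is a nonzero homogeneous harmonic polynomial of degree at least two. The two sets would then occupy at least four alternating sectors. By the Jordan curve theorem, they could not both be connected.

Thus $\Pi\cap\{\eta=t\}$ is a smooth one-dimensional submanifold, closed in $\Pi$. Each of its components separates $\Pi$, so there is only one. Next,
$$\nabla G=\psi\nabla\eta+r(\eta_z,-\eta_r),$$
so $G$ is strictly monotone along this curve. This proves injectivity and shows that the curve is not a loop. Since it is bounded, both ends approach the axis outside $B_{L_0}$. There $G\in\{0,\frac12\}$, which gives the bounds. □

### 3.2. Local limits at typical heights

For large $\lambda$ and $Z>0$, put $\ell=\sqrt\lambda$ and

$$
\eta_{\lambda,Z}(x)=\lambda\eta(\lambda Ze+\ell x),\qquad u_{\lambda,Z}(x)=u(\lambda Ze+\ell x),\qquad f_{\lambda,Z}=\eta_{\lambda,Z}^{1/3}.\tag{3.5}
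$$

The relations (2.2) are preserved, with $\psi$ divided by $\lambda$. Away from the source,
$$u_{\lambda,Z}\cdot\nabla\eta_{\lambda,Z}=\ell^{-1}\Delta\eta_{\lambda,Z}.$$
Define
$$A_\lambda(Z)=\sup_{1\le R\le\sqrt\ell}\frac1R\int_{\{|z|<R,\ r<2\ell\}}\Big(|\nabla f_{\lambda,Z}|^2+|u_{\lambda,Z}|^2+(1+r^{1/2})\eta_{\lambda,Z}\Big).$$

Let $I\subset(0,\infty)$ be a compact interval. The rescaled heights corresponding to a slightly larger interval fill a segment of length of order $\ell$. By (2.10), (2.14), (2.15) and (3.3), the integral of the above integrand over these heights, with $r<2\ell$, is at most $c_I\ell$. The Hardy–Littlewood maximal inequality therefore gives, for large $\lambda$,

$$
|\{Z\in I:A_\lambda(Z)>A\}|\le c_I/A.\tag{3.6}
$$

We call a sequence $(\lambda_n,Z_n)$ *admissible* if $\lambda_n\to\infty$, $Z_n\to Z\in(0,\infty)$, and $A_{\lambda_n}(Z_n)$ is bounded. We then write $\eta_n,u_n,f_n$ for the functions (3.5).

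Let $\xi=r^2/2$. A *profile* is a radial function $\bar\eta(\xi)\ge0$ on $\mathbb R^2$ such that
$$\int_0^\infty\bar\eta\,d\xi=1,\qquad\nabla\bar\eta^{1/3}\in L^2(\mathbb R^2),\qquad\bar v(\xi):=\int_\xi^\infty\bar\eta\ \in L^2(\mathbb R^2).$$

**Theorem 3.3.** *Every admissible sequence has a subsequence along which, for some profile $\bar\eta$,*

- *$f_n\to\bar\eta^{1/3}$ weakly in $H^1_{\rm loc}(\mathbb R^3)$ and locally uniformly off the axis;*
- *$u_n\to\bar v e$ locally uniformly in $\mathbb R^3$.*

*Moreover, with $C_n=\{|z|<\frac12,\ r<\ell_n\}$ and $R\ge2$,*

$$
\int_{C_n}\eta_n^2\le c,\qquad\int_{C_n\cap\{r>R\}}(\eta_n+\eta_n^2)\le cR^{-1/2}.\tag{3.7}
$$

*Proof.* In this proof only, $\eta,f,u,\psi,G$ denote the limits of the rescaled functions. Constants may depend on the bound for $A_{\lambda_n}(Z_n)$.

*Step 1. Compactness.* The functions $f_n$ are bounded in $H^1_{\rm loc}(\mathbb R^3)$. On the solid torus generated by a Whitney square of $\Pi$, the planar Sobolev inequality and scaling give
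$$\|r^{1/3}f_n\|_{L^{18}}\le c\big(\|\nabla f_n\|_{L^2}+\|f_n\|_{L^6}\big).$$
Summing eighteenth powers shows that $|\operatorname{curl}u_n|=r\eta_n$ is bounded in $L^6_{\rm loc}(\mathbb R^3)$. Hence $u_n$ is bounded in $W^{1,6}_{\rm loc}(\mathbb R^3)$.

We may therefore assume that $f_n\rightharpoonup f$ and that $u_n\to u$ locally uniformly. The limits satisfy (2.2), with $0\le\psi\in W^{2,6}_{\rm loc}(\Pi)$ and $\psi=O(r^2)$ locally near the axis. Also,

$$
u\cdot\nabla\eta=0,\qquad\int_{|z|<R}\big(|\nabla f|^2+|u|^2+\eta\big)\le cR\quad(R\ge1).\tag{3.8}
$$

Each $f_n$ obeys the maximum and minimum principles in $\Pi$. Thus its oscillation on a disc is bounded by its oscillation on any larger concentric circle in $\Pi$. For concentric discs $D_1\subset D_2$ of radii $R_1<R_2$, integration over these circles gives the Courant–Lebesgue estimate
$$(\operatorname{osc}_{D_1}f_n)^2\le\frac c{\log(R_2/R_1)}\int_{D_2}|\nabla f_n|^2\,dr\,dz.$$
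Hence $f_n\to f$ locally uniformly in $\Pi$, and $f$ obeys the weak maximum and minimum principles. Applying the estimate on unit discs, we obtain, for $r\ge2$,

$$
f(r,s)\le c\big((K_s/r)^{1/2}+(K_s/r)^{1/3}\big),\qquad K_s=\int_{|z-s|<1}\big(|\nabla f|^2+\eta\big).\tag{3.9}
$$

In particular, $\eta\to0$ as $r\to\infty$, locally uniformly in $z$. The same estimate bounds $\eta_n$ on $C_n\cap\{r\ge2\}$. The weight $r^{1/2}$ in $A_\lambda$ and Sobolev's inequality near the axis now give (3.7).

*Step 2. Streamlines.* A *streamline* is a component of $\{\psi=\tau\}\subset\Pi$, where $\tau>0$ is a regular value. Almost every value is regular, since Sard's theorem holds for planar $W^{2,p}_{\rm loc}$-functions with $p>2$ [10].

Near a point where $\nabla\psi\ne0$, (3.8) shows that $\eta$ is an absolutely continuous function of $\psi$. The germ of this function at $\tau$ is the same along a whole streamline $\gamma$. Call $\gamma$ *active* if this germ has a nonzero derivative $j(\gamma)$ at $\tau$. On an active streamline, $\eta$ is a positive constant.

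On $\{\nabla\psi=0\}$, equation (2.2) gives $\eta=0$, and hence $\nabla\eta=0$, almost everywhere. Consequently, almost every point with $\nabla\eta\ne0$ lies on an active streamline, and there $\nabla\eta=j\nabla\psi$.

An active streamline cannot be a loop, because $\eta$ would be constant inside it. By (3.9), it is therefore a properly embedded line with $|z|\to\infty$ at both ends. Let $U_\gamma$ be the side of $\gamma$ not adjacent to the axis.

We shall use the following minimum principle. Let $O\subset\Pi$ be open, with closure disjoint from the axis. An $\mathcal L$-supersolution that is bounded below in $O$ and nonnegative on $\partial O$ is nonnegative in $O$. This follows by adding $\delta|x|$, since $\mathcal L|x|=0$. Together with the strong minimum principle, it gives $\psi>\tau$ in $U_\gamma$.

Call an active streamline *crossing* if it runs from $z=-\infty$ to $z=+\infty$, and *returning* otherwise. We claim that if $\gamma$ is returning, then $U_\gamma$ contains no active streamline.

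Suppose instead that $\gamma'\subset U_\gamma$ is active, with level $\tau'>\tau$. We may assume that both ends of $\gamma$ go to $z=+\infty$. Then $U_\gamma$ is bounded below in $z$, and its horizontal sections are bounded. Let $z'$ be the height of a point of $\gamma'$. Let $O$ be the component of $(\Pi\cap\{z>z'\})\setminus\gamma'$ containing the points with large $r$. Its closure misses the axis, since $\gamma'$ joins the height $z'$ to $z=+\infty$. The function $(z-z')/|x-z'e|$ is annihilated by $\mathcal L$, so
$$\psi\ge\tau'\,\frac{z-z'}{|x-z'e|}\quad\text{in }O.$$
By (3.8), there are heights $z_k\to\infty$ with $K_{z_k}$ bounded. The outermost point of $\gamma$ at height $z_k$ lies in $O$, and its radius is bounded by (3.9). Evaluating there and letting $k\to\infty$ gives $\tau\ge\tau'$, a contradiction.

It follows that distinct returning streamlines have disjoint sets $U_\gamma$. There are only countably many of them, so they cover a null set.

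For a crossing streamline, $U_\gamma$ contains the points with large $r$ at every height. These sets are therefore nested, and different crossing streamlines have different levels. Let $\mathcal T$ be the set of these levels, and write $\gamma_\tau$, $U_\tau$, $j(\tau)$. The sets $U_\tau$ decrease as $\tau$ increases. Put $j=0$ outside $\mathcal T$.

Steps 3 and 4 show that $j\le0$ almost everywhere. For this we may assume $\mathcal T\ne\emptyset$, so that $\psi>0$ in $\Pi$.

*Step 3. Reduction to one variable.* For $\tau\in\mathcal T$, let $\psi^\tau$ equal $\psi$ in $U_\tau$ and $\min(\psi,\tau)$ elsewhere. The function $\tilde\psi=\inf_{\tau\in\mathcal T}\psi^\tau$ is locally Lipschitz and satisfies
$$\tilde\psi\le\psi,\qquad\tilde\psi\ge\tau\ \text{ in }U_\tau,\qquad\tilde\psi\le\tau\ \text{ outside }U_\tau.$$
It is positive in $\Pi$. Indeed, a path from a given point to a fixed set $U_{\tau_1}$ cannot meet $\gamma_\tau$ if $\tau$ is below the minimum of $\psi$ on that path.

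In the rescaled form of (3.4), the integrand is $\eta_nu_{n,3}-\ell_n^{-1}\partial_z\eta_n$. It tends to $\eta u_3$ in $L^1_{\rm loc}(\mathbb R^3)$. After extracting again, Fubini's theorem provides a line $\{z=z_0\}$ with the following properties:

- $G_n\to G=\frac12-\int_0^r\eta\psi_r\,dr'+\eta\psi$ locally uniformly for $r>0$;
- $\eta$ is locally absolutely continuous, and $\int_0^1\eta\,r\,dr<\infty$;
- almost every point with $\eta_r\ne0$ lies on a crossing streamline.

We work on this line. There $G_r=\psi\eta_r$, and $0\le G\le\frac12$ by Lemma 3.2.

For almost every $\tau\in\mathcal T$, the crossings of $\gamma_\tau$ between $r_1$ and $r_2$, counted with the sign of $\psi_r$, add up to $1_{U_\tau}(r_2)-1_{U_\tau}(r_1)$. The area formula thus gives, for continuous $\varphi$,
$$\int_{r_1}^{r_2}\varphi(\psi)\eta_r\,dr=\int_{\tilde\psi(r_1)}^{\tilde\psi(r_2)}\varphi(\tau)j(\tau)\,d\tau.$$
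Taking $\varphi=1$ and $\varphi=\tau$, we find
$$\eta=\Theta(\tilde\psi),\qquad G=\mathcal G(\tilde\psi),\qquad\Theta'=j,\qquad\mathcal G'=\tau j.$$

The range of $\tilde\psi$ is an interval with left endpoint $0$ that contains $\mathcal T$. As $r\to\infty$, we have $\eta\to0$ and $\liminf\tilde\psi\ge\sup\mathcal T$. Hence $\Theta$ extends by zero to a continuous nonnegative function on $(0,\infty)$ that tends to zero at infinity.

The function $h=\mathcal G-\tau\Theta$ satisfies $h'=-\Theta$. Along some sequence $r\to0$ we have $\eta\psi\to0$ and $G\to\frac12$. Extending $h$ and $\mathcal G$ accordingly, we obtain

$$
h(\tau)=\frac12-\int_0^\tau\Theta,\qquad0\le\mathcal G=h-\tau h'\le\frac12\qquad(\tau>0).\tag{3.10}
$$

In particular, $h/\tau$ is nonincreasing and tends to zero, so $h\ge0$.

*Step 4. Convexity of $h$.* Suppose that $h$ is not convex. Let $(\alpha,\beta)$ be a maximal interval on which $h$ exceeds its convex envelope on $[0,\infty)$. Since $h$ is bounded and nonincreasing, $\beta$ is finite, and the envelope on this interval is $h_0-t\tau$ with $t>0$.

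The function $\mu=h-h_0+t\tau$ is nonnegative. It vanishes at $\alpha$ and $\beta$ and is positive between them. Moreover,
$$\Theta=t-\mu',\qquad\mathcal G=h_0+\mu-\tau\mu'.$$
At a maximum of $\mu$ in $(\alpha,\beta)$, (3.10) gives $h_0<\frac12$. Hence $\mu(0)>0$. Also, $\mu\to\infty$ at infinity. The components of $\{\mu=0\}$ containing $\alpha$ and $\beta$ are thus disjoint compact intervals in $(0,\infty)$, possibly points.

For small $\delta>0$, enlarge each component to the nearest point on its left where $\mu'=-\delta$ and the nearest point on its right where $\mu'=\delta$. These points exist and approach the component as $\delta\to0$, because $\mu$ takes positive values arbitrarily close to it on both sides. We obtain intervals $[\alpha_1,\alpha_2]$ and $[\beta_1,\beta_2]$, at a distance bounded below, on which $0\le\mu\le o(\delta)$. They lie in the range of $\tilde\psi$, since $\Theta(\beta_2)=t-\delta>0$.

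Choose compact segments $I_1,I_2$ of the line that $\tilde\psi$ maps onto these intervals, with endpoints going to endpoints. The segments are disjoint. For $(r_1,r_2)\in I_1\times I_2$, write $\tau_i=\tilde\psi(r_i)$ and $[F]=F(r_1)-F(r_2)$. Then

$$
\begin{aligned}
{}[G]-\tau_2[\eta]&=\mu(\tau_1)-\mu(\tau_2)+(\tau_2-\tau_1)\mu'(\tau_1),\\
[G]-\tau_1[\eta]&=\mu(\tau_1)-\mu(\tau_2)+(\tau_2-\tau_1)\mu'(\tau_2).
\end{aligned}
$$

For small $\delta$, the first expression has strict opposite signs on the two sides of the rectangle where $r_1$ is an endpoint. The second has strict opposite signs on the other two sides. For large $n$, these signs persist when $(\eta,G)$ is replaced by $(\eta_n,G_n)$.

By the Poincaré–Miranda theorem, the two perturbed expressions have a common zero. Since $\tau_1\ne\tau_2$, we get $[\eta_n]=[G_n]=0$ there. This contradicts Lemma 3.2. Hence $h$ is convex, and $j=-h''\le0$.

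*Step 5. The limit is parallel.* Let $V=(u_1,u_2)$. By (2.2), $\Delta V=\eta_z\,x'$. Steps 2 and 4 give
$$V\cdot\Delta V=-\psi_z\eta_z\ge0\quad\text{almost everywhere}.$$
Caccioppoli's inequality and (3.8) yield
$$\int_{B_R}|\nabla V|^2\le cR^{-2}\int_{B_{2R}}|V|^2\le c/R.$$
Thus $V$ is constant, and it is zero by axisymmetry. Hence $u=\bar v(\xi)e$ and $\eta=-\bar v'=:\bar\eta(\xi)$. By (3.8), $\bar v\in L^2(\mathbb R^2)$, so $\bar v=\int_\xi^\infty\bar\eta$.

Finally, rescale (3.1) and average it over $|z|<\frac12$. By (3.7), the conductive term is at most
$$3\ell_n^{-1}\|f_n^2\|_{L^2(C_n)}\|\nabla f_n\|_{L^2(C_n)}\to0,$$
and the convective term converges. We obtain
$$\pi=2\pi\int_0^\infty\bar\eta\bar v\,d\xi=\pi\bar v(0)^2.$$
Therefore $\int_0^\infty\bar\eta\,d\xi=1$, and $\bar\eta$ is a profile. □

## 4. Convergence to the similarity solution

For a profile, define the momentum flux, entropy flux and entropy production by
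$$M=\int_0^\infty\bar v^2\,d\xi,\qquad S=\int_0^\infty\bar\eta^{2/3}\bar v\,d\xi,\qquad D=\frac1\pi\int_{\mathbb R^2}|\nabla\bar\eta^{1/3}|^2.$$
In normalized variables, (1.2) at height $Z$ corresponds to
$$\eta_Z^\star=\frac1{3Z}\Big(1+\frac\xi{6Z}\Big)^{-3},\qquad v_Z^\star=\Big(1+\frac\xi{6Z}\Big)^{-2}.$$
For this profile, $S=\frac23(3Z)^{1/3}$.

We use the positive weights
$$Y(Z)=Y_{a_1}(Ze)=\int\frac{a_1(s)\,ds}{(Z-s)^2},\qquad\rho(Z)=\rho_{a_1}(Ze),\qquad\Lambda(Z)=\tfrac32(3Z)^{2/3}Y(Z).$$
Since $Y'=-2\rho$, integration by parts gives

$$
\int_0^\infty(3Y-4Z\rho)\,dZ=\int_0^\infty Y\,dZ.\tag{4.1}
$$

**Lemma 4.1.** *For every profile and every $Z>0$,*
$$\mathcal E_Z(\bar\eta):=\Lambda D+\Lambda'S+\rho M-3Y+4Z\rho\ge0.$$
*Equality implies $\bar\eta=\eta_Z^\star$.*

*Proof.* The sharp inequality of Del Pino and Dolbeault [9], in dimension two and with exponent $p=2$, reads
$$\Big(\int_{\mathbb R^2}\varphi^4\Big)^2\le\frac2{3\pi}\int_{\mathbb R^2}|\nabla\varphi|^2\,\Big(\int_{\mathbb R^2}|\varphi|^3\Big)^2.$$
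Equality holds for $\varphi=(1+r^2)^{-1}$. Taking $\varphi=\bar\eta^{1/3}$ gives $D\ge\frac32\big(\int\bar\eta^{4/3}d\xi\big)^2$.

Since $\bar\eta=-\bar v'$ and $\bar v(0)=1$, we have $\int\bar\eta\,\bar v^{1/2}d\xi=\frac23$. The Cauchy–Schwarz and Hölder inequalities give
$$\frac49\le S\int\bar\eta^{4/3}d\xi,\qquad S=\int(\bar\eta\,\bar v^{1/2})^{2/3}(\bar v^2)^{1/3}d\xi\le\Big(\frac23\Big)^{2/3}M^{1/3}.$$
Hence $D\ge\frac8{27}S^{-2}$ and $M\ge\frac94S^3$. Writing $S=\frac23(3Z)^{1/3}y$, we obtain
$$\mathcal E_Z\ge Y(y^{-2}+2y-3)+2Z\rho\,(y^3-3y+2)\ge0.$$

If $\mathcal E_Z=0$, then $y=1$ and equality holds in Hölder's inequality. The latter means that $-\bar v'$ is a constant multiple of $\bar v^{3/2}$. Thus $\bar v=v_{Z'}^\star$ for some $Z'$, and $y=1$ forces $Z'=Z$. □

We now define the corresponding quantities for the plume. Write
$$\langle\varphi\rangle=\frac1{2\pi}\int_{|z|<1/2}\varphi\,\chi(r/\ell)\,dx.$$
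For $T\ge1$, set
$$m_\lambda(Z)=\langle\eta_{\lambda,Z}\rangle,\qquad D_\lambda(Z)=2\langle|\nabla f_{\lambda,Z}|^2\rangle,\qquad S_\lambda^T(Z)=\langle\min(\eta_{\lambda,Z},T)^{2/3}\,u_{\lambda,Z}\cdot e\rangle.$$
With $x,y\in\mathbb R^5$, let
$$M_\lambda(Z)=\frac1{32\pi^4}\iint_{|x_5|<1/2}\frac{k_{a_1}(Ze+x/\ell,\,Ze+y/\ell)}{|x-y|^3}\,\eta_{\lambda,Z}(x)\,\eta_{\lambda,Z}(y)\,dx\,dy\ge0.$$
Finally, put
$$F_\lambda^T=\Lambda D_\lambda+\Lambda'S_\lambda^T+M_\lambda-3Y+4Z\rho+|\Lambda'|\,T^{-1/3}.$$

**Lemma 4.2.** *Along the subsequence of Theorem 3.3, we have $m_{\lambda_n}(Z_n)\to1$ and*
$$\liminf_{n\to\infty}\ \inf_{T\ge1}F_{\lambda_n}^T(Z_n)\ge\mathcal E_Z(\bar\eta).$$

*Proof.* Local convergence and (3.7) give $m_{\lambda_n}(Z_n)\to1$. They also give, uniformly in $T$,
$$S_{\lambda_n}^T(Z_n)\to\int\min(\bar\eta,T)^{2/3}\,\bar v\,d\xi.$$
This limit differs from $S$ by at most $T^{-1/3}\int\bar\eta\bar v\,d\xi\le T^{-1/3}$. Weak lower semicontinuity gives $\liminf D_{\lambda_n}(Z_n)\ge D$.

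In $\mathbb R^5$ we have $\nabla X_{a_1}(Ze)=\rho(Z)\operatorname{diag}(1,1,1,1,-2)$. Hence the factor $k_{a_1}$ in $M_{\lambda_n}(Z_n)$ converges pointwise to
$$\rho(Z)\Big(\frac12+\frac92\,\frac{(x_5-y_5)^2}{|x-y|^2}\Big).$$
Dividing by $|x-y|^3$ and integrating in $y_5$ gives $4\rho(Z)|x'-y'|^{-2}$. The spherical mean of $|x'-y'|^{-2}$ in $\mathbb R^4$ is $\max(|x'|,|y'|)^{-2}$. Since $k_{a_1}\ge0$, Fatou's lemma yields
$$\liminf M_{\lambda_n}(Z_n)\ge\rho(Z)\iint\min(\xi,\xi')\,\bar\eta(\xi)\bar\eta(\xi')\,d\xi\,d\xi'=\rho(Z)M.\qquad\square$$

The Morawetz and entropy inequalities provide the opposite bound on average. Let $I_T=[T^{-3},T^3]$.

**Lemma 4.3.** *For each $T\ge1$, the negative part of $F_\lambda^T$ tends to zero in $L^1(I_T)$ as $\lambda\to\infty$. Moreover,*

$$
\limsup_{T\to\infty}\ \limsup_{\lambda\to\infty}\int_{I_T}F_\lambda^T\,dZ\le0.\tag{4.2}
$$

*Proof.* By (3.6) and Lemmas 4.1 and 4.2, both $m_\lambda-1$ and the negative part of $F_\lambda^T$ tend to zero locally in measure. Otherwise, we could select an admissible sequence that violates those lemmas.

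For $R\ge1$, the contribution of $\{r<R\}$ to $m_\lambda$ is at most $cR$, by (2.10). By (2.15), the remaining contribution has integral at most $c_I/R$ over any compact interval $I$. Thus $m_\lambda$ is equi-integrable, and

$$
m_\lambda\to1\quad\text{in }L^1_{\rm loc}(0,\infty).\tag{4.3}
$$

Next, $|S_\lambda^T|\le T^{1/6}m_\lambda^{1/2}\langle|u_{\lambda,Z}|^2\rangle^{1/2}$. By (4.3) and (2.14), $S_\lambda^T$ is locally equi-integrable, and

$$
\limsup_{\lambda\to\infty}\int_b^{2b}|S_\lambda^T|\,dZ\le cT^{1/6}b^{1/2}(1+b)\qquad(b>0).\tag{4.4}
$$

Since $D_\lambda,M_\lambda\ge0$, the first assertion follows.

We now estimate the momentum term. Push the measure $\lambda^{-1}\eta\,dx$ forward under $x\mapsto x/\lambda$. By (2.10), (2.13), (2.15) and (4.3), the resulting measures converge vaguely to $2\pi$ times length on the positive axis. The tails of $Y_{a_1}$ are controlled by (2.10) and (2.11), and its singular part by (2.12). Hence
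$$\int\eta Y_{a_\lambda}\to2\pi\int_0^\infty Y\,dZ.$$
Scaling and Fubini's theorem give $4\pi\int_0^\infty M_\lambda\,dZ\le\mathcal B_{a_\lambda}(\eta)$. From (2.12), we conclude that

$$
\limsup_{\lambda\to\infty}\int_0^\infty M_\lambda\,dZ\le\int_0^\infty Y\,dZ.\tag{4.5}
$$

For the entropy terms, multiply $\Lambda$ by a smooth cutoff that equals one on $I_T$, is supported in $[T^{-3}/2,2T^3]$, and has derivative bounded by $c/Z$. Call the product $\Lambda_T$. Apply (3.2) with $t=T/\lambda$ and
$$\varphi(x)=\chi(r/\lambda)\int_{-1/2}^{1/2}\Lambda_T\Big(\frac z\lambda+\frac s\ell\Big)ds.$$
For fixed $T$, the term containing $\Delta\varphi$ is $O(\lambda^{-1/3})$, by Hölder's inequality and (2.10). The term containing $u_r\varphi_r$ is supported in $\{r\ge\lambda/2\}$. By (2.14) and (2.15), it is at most
$$c_T\lambda^{-1}\big(\lambda^{-1/3}\lambda^{1/2}\big)^{1/2}\lambda=c_T\lambda^{1/12}.$$
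Dividing (3.2) by $2\pi\lambda^{1/3}$ therefore gives
$$\limsup_{\lambda\to\infty}\int(\Lambda_TD_\lambda+\Lambda_T'S_\lambda^T)\,dZ\le cT^{-1/3}.$$

We have $|\Lambda_T'|\le c\min(Z^{-1/3},Z^{-7/3})$. By (4.4), the contribution of $\Lambda_T'S_\lambda^T$ outside $I_T$ is at most $cT^{-1/3}$ in the limit. Hence

$$
\limsup_{\lambda\to\infty}\int_{I_T}(\Lambda D_\lambda+\Lambda'S_\lambda^T)\,dZ\le cT^{-1/3}.\tag{4.6}
$$

Since $\Lambda'\in L^1(0,\infty)$, (4.2) follows from (4.1), (4.5) and (4.6). □

We can now identify the far field.

**Theorem 4.4.** *Assume (H). The solution constructed in Theorem 2.7 satisfies (1.4), with $v_\star$ and $\theta_\star$ given by (1.2). Moreover,*

$$
\lim_{R\to\infty}\frac1R\int_0^R|u(ze)-We|\,dz=0.\tag{4.7}
$$

*Proof.* Fix $R\ge1$, let $C=\{|z|\le\frac12,\ r\le R\}$, and set
$$d_\lambda(Z)=\int_C|\eta_{\lambda,Z}-\eta_Z^\star|+\max_C|u_{\lambda,Z}-v_Z^\star e|.$$
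We claim that $d_\lambda\to0$ in measure on every compact interval $I\subset(0,\infty)$.

Suppose not. By (3.6), there are $\delta,A>0$, a sequence $\lambda_n\to\infty$, and sets $E_n\subset I$ with $|E_n|\ge\delta$, on which $d_{\lambda_n}\ge\delta$ and $A_{\lambda_n}\le A$. Put
$$c_0=\liminf_{n\to\infty}\ \inf_{Z\in E_n}\ \inf_{T\ge1}F_{\lambda_n}^T(Z).$$
Choose points $Z_n\in E_n$ that realize this lower limit along a subsequence, with $Z_n\to Z$. The sequence is admissible. The profile given by Theorem 3.3 differs from $\eta_Z^\star$, because $d_{\lambda_n}(Z_n)\ge\delta$. Lemmas 4.1 and 4.2 then give $c_0>0$.

For every $T$ with $I\subset I_T$, the first assertion of Lemma 4.3 now yields
$$\liminf_{n\to\infty}\int_{I_T}F_{\lambda_n}^T\,dZ\ge c_0\delta.$$
This contradicts (4.2) and proves the claim.

By (2.10) and Lemma 2.1(4), the quantities
$$\int_C\eta_{\lambda,Z},\qquad\int_C|u_{\lambda,Z}|,\qquad\int_{-1/2}^{1/2}w(\lambda Z+\ell s)\,ds$$
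are bounded uniformly in $\lambda\ge1$ and $Z\in\mathbb R$. Bounded convergence and Fubini's theorem give (1.4) on $\{r<R,\ z\in I\}$, together with $w(\lambda\,\cdot)\to1$ in $L^1(I)$. The same bounds show that a layer $\{|z|<\delta\}$ contributes $O(\delta)$ in the limit. This proves (4.7), and (1.4) in $\{z>0\}$.

Finally, for each $b>0$, (2.13), (2.10) and Lemma 2.1(4) give
$$\int_{\{r<R\ell,\ -b\lambda<z<0\}}\big(\lambda\eta+|u|\big)=o(\lambda^2).$$
This is (1.4) in $\{z<0\}$. Returning to the original variables gives the constants in (1.2). □

**Remark 4.5.** By (1.4) and Fatou's lemma, the growth rates $R^2$ and $R$ in (1.3) are attained by this solution. In particular, its velocity belongs to no space $L^p(\mathbb R^3)$ with $p<\infty$, however small $Q$ is.
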